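\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\wBH}{wBH}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}

\title{A Short Proof of Gaussian Sign Certification\\
for Learned Weighted FDR Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Benjamini--Hochberg is valid for one-sided Gaussian tests with
nonnegative correlations. \citet{oh} checks these signs on reference
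observations and switches to a conservative rule when the check fails. The
main theorem of that paper bounds both error probabilities of the check and
shows that the combined procedure controls the false discovery rate (FDR). We
prove this theorem, with its original hypotheses and constants, from two short
lemmas about one-dimensional integrals. The proof is self-contained and uses
neither positive regression dependence nor a general concentration inequality
for quadratic forms. We also replace the proofs of the two accompanying minimax
lower bounds by one application of Bessel's inequality. This argument gives the
optimal order of the reference sample size for every set of checked pairs,
extending the earlier results for a worst-case set and for the set of all
pairs.
\end{abstract}

\section{Introduction}

Hypothesis weights direct the error budget of the Benjamini--Hochberg (BH)
procedure toward the more promising tests \citep{bh,grw}. Its false discovery
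rate (FDR) guarantee holds under positive regression dependence on a subset
(PRDS), which covers one-sided Gaussian tests with nonnegative correlations
\citep{by,br}. The guarantee can fail when some correlations are negative
\citep{lei,lw}. The Benjamini--Yekutieli (BY) rule restores it by dividing the
level by a harmonic number.

\citet{oh} lets independent reference observations choose between the two
rules. The main result, Theorem~4.12 there, says that a sign certificate is
sound, that it is complete above an explicit margin, and that the resulting
procedure controls FDR. That paper contains the only earlier proof we know. It
passes through nine auxiliary statements (3.1, 4.1--4.4, 4.6, 4.7, 4.9
and~4.10). On the testing side, it verifies PRDS for Gaussian vectors, converts
PRDS to a cumulative form, and telescopes a sum of conditional probabilities.
On the certification side, it expands chi-square cumulant generating functions
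in power series to bound both tails of a sample cross-moment, in the manner of
\citet{lm}. The elementary BH and BY proofs collected by \citet{wang} would
shorten the testing side. However, their BH argument, due to \citet{fdr}, still
starts from cumulative PRDS and telescopes.

We give a proof that needs none of these steps. For testing, each true null
contributes an integral over one uniform variable, and a single lemma treats
both rules. The ingredients of this lemma are known, and we credit them where
they are used. For certification, we observe that either kind of error requires
a cross-moment to deviate \emph{against} the sign of its mean. In that
direction the exact moment generating function can be bounded in one line, and
a change of sign turns one error bound into the other. The whole proof consists
of Lemmas~\ref{lem:branches} and~\ref{lem:tail} and the two paragraphs
following Theorem~\ref{thm:main}.

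We also simplify the sample-size theory. Theorems~4.16 and~4.18 of \citet{oh}
give lower bounds for a worst-case pair set and for all pairs. Each has its own
construction and needs two divergence arguments, one for the error probability
and one for the number of pairs. Both perturb only disjoint pairs. We use the
fact that the relevant likelihood ratios remain uncorrelated when two pairs
overlap. Bessel's inequality then yields both terms of both theorems at once.
It also covers an arbitrary prescribed pair set, a case left unresolved in that
paper.

\section{Setup}

We keep the model and notation of \citet{oh}. Let $\cH$ be the $\sigma$-field
generated by the side information and the learning data. It determines the
hypotheses $H_1,\ldots,H_m$ and the set $I_0$ of true nulls. A rejection set
$S$ has
\[
\FDP(S)=\frac{|S\cap I_0|}{|S|\vee1},\qquad \FDR(S)=\E\{\FDP(S)\}.
\]
An empty family produces no rejections, so we take $m\ge1$. Throughout,
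$\Gamma$ is an $\cH$-measurable $m\times m$ correlation matrix, which may be
singular, and $\Phi$ is the $N(0,1)$ distribution function.

\begin{assumption}[Learned weights]\label{ass:weights}
The vector $W$ is \emph{admissible}: it is $\cH$-measurable and its $m$ entries
are nonnegative with sum $m$.
\end{assumption}

\begin{assumption}[Gaussian testing scores]\label{ass:test}
Given $\cH$, the score $Z$ has law $N_m(\mu,\Gamma)$ for an $\cH$-measurable
$\mu$. The true nulls are $I_0=\{i:\mu_i\le0\}$, and $P_i=1-\Phi(Z_i)$.
\end{assumption}

\begin{assumption}[Gaussian reference scores]\label{ass:ref}
Given $\cH$, the integer $N_C\ge1$ is fixed and $Y^{(1)},\ldots,Y^{(N_C)}$ are
independent draws from $N_m(0,\Gamma)$. If Assumption~\ref{ass:test} is in
force, this sample is also conditionally independent of $Z$.
\end{assumption}

\section{Certified weighted testing}

Fix $0<\beta<q<1$. Put $q^\circ=(q-\beta)/(1-\beta)$, so that $0<q^\circ<q$ and
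$\beta+(1-\beta)q^\circ=q$.

\subsection{Weighted and fallback branches}

For an admissible vector $w$ and a level $\alpha\in(0,1)$, write
$a_i=\alpha w_i/m$ and set
\begin{equation}\label{eq:stepup}
K=\max\bigl\{k\in\{0,\ldots,m\}:|\{i:P_i\le a_ik\}|\ge k\bigr\},
\qquad
\wBH(w,\alpha)=\{i:P_i\le a_iK\}.
\end{equation}
With $c_m=\sum_{k=1}^m1/k$, the two branches are
\[
R^w=\wBH(W,q),\qquad R^0=\wBH(W^0,q^\circ/c_m).
\]
Here $W^0$ is either $W$ or $(1,\ldots,1)$, and the choice may depend on $\cH$.

\subsection{Gaussian sign certificate}

\begin{assumption}[Checked pairs]\label{ass:pairs}
The $\cH$-measurable set $J\subseteq\{(i,j):1\le i<j\le m\}$ almost surely
contains every pair $i<j$ with $\Gamma_{ij}<0$.
\end{assumption}

Let $d=|J|$ and
$\widehat\Gamma_{ij}=N_C^{-1}\sum_{\ell=1}^{N_C}Y_i^{(\ell)}Y_j^{(\ell)}$. When
$d\ge1$, let $s_J(\Gamma)=\min_{(i,j)\in J}\Gamma_{ij}$ and
\[
\tau=2\sqrt{\frac{\log(1/\beta)}{N_C}}+\frac{2\log(1/\beta)}{N_C},
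\qquad
\Delta=\tau+2\sqrt{\frac{\log(d/\beta)}{N_C}}+\frac{2\log(d/\beta)}{N_C}.
\]
The certificate and the routed rejection set are
\[
C=\mathbf1\{\widehat\Gamma_{ij}\ge\tau\text{ for all }(i,j)\in J\},
\qquad
R=\begin{cases}R^w,&C=1,\\ R^0,&C=0.\end{cases}
\]
In particular, $C=1$ when $J$ is empty.

\section{Theory}

All proofs are carried out under the conditional law given $\cH$. Thus $m$,
$\mu$, $\Gamma$, $J$, $N_C$ and the weights are constants, and we drop $\cH$
from the notation inside proofs.

\subsection{FDR control of the two branches}

The bounds in the first lemma are classical \citep{by,br}, and our proof joins
three known devices. Rounding a $p$-value up to the next threshold appears in
\citet[Theorem~4]{wang} and \citet[Theorem~5.2]{lw}. Conditioning on the
Gaussian regression residual is taken from \citet[Section~2.1]{fl}, who point
out that it makes the number of rejections monotone. The final integral is
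Lemma~3.2(i) of \citet{br}, applied there to independent tests.

\begin{lemma}[Weighted step-up bounds]\label{lem:branches}
Under Assumption~\ref{ass:test}, every admissible $w$ and every
$\alpha\in(0,1)$ satisfy
\[
\E\{\FDP(\wBH(w,\alpha))\mid\cH\}\le c_m\alpha .
\]
If $\Gamma_{ij}\ge0$ for all $i\in I_0$ and all $j$, the factor $c_m$ can be
omitted.
\end{lemma}

\begin{proof}
For $i\in I_0$, the variable $U_i=1-\Phi(Z_i-\mu_i)$ is uniform on $(0,1)$ and
is at most $P_i$. By \eqref{eq:stepup} there are at least $K$ rejections, so
\[
\FDP(\wBH(w,\alpha))\le\sum_{i\in I_0}V_i,
\qquad V_i=\frac{\mathbf1\{U_i\le a_iK\}}{K\vee1}.
\]
Since $\sum_ia_i=\alpha$, it suffices to bound $\E V_i$ by $c_ma_i$ and by
$a_i$, respectively. We may assume $a_i>0$, as otherwise $V_i=0$. If $V_i>0$,
then $\lceil U_i/a_i\rceil\le K\le m$. Hence
\[
\E V_i\le\sum_{k=1}^m\frac{\Pr(\lceil U_i/a_i\rceil=k)}{k}\le c_ma_i .
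\]

For the second bound, fix the residuals $Z_j-\Gamma_{ij}Z_i$, $1\le j\le m$.
They are uncorrelated with $Z_i$ and hence jointly independent of it, so $U_i$
remains uniform. Every $Z_j$ is now a nondecreasing function of $Z_i$. By
\eqref{eq:stepup}, therefore, $a_iK=g(U_i)$ for a nonincreasing $g$. The set
$\{u:u\le g(u)\}$ is an initial interval of $(0,1)$, say of length $b\ge0$. For
$0<u<v<b$ we have $g(u)\ge g(v)\ge v$, so $g\ge b$ on $(0,b)$. The conditional
mean of $V_i$ is thus $\int_0^b a_i/g(u)\,du\le a_i$.
\end{proof}

\subsection{Gaussian certification}

The second lemma is a Chernoff bound based on the classical moment generating
function of a product of normal variables \citep{craig}. Restricting the
direction of the deviation makes the quantity $u$ below nonnegative. Both
inequalities in \eqref{eq:mgf} rest on this sign.

\begin{lemma}[Deviations against the sign of a correlation]\label{lem:tail}
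Under Assumption~\ref{ass:ref}, for $i\ne j$ and $t>0$,
\begin{align*}
\Gamma_{ij}\le0\quad&\Longrightarrow\quad
\Pr(\widehat\Gamma_{ij}\ge\Gamma_{ij}+2t+2t^2\mid\cH)\le e^{-N_Ct^2},\\
\Gamma_{ij}\ge0\quad&\Longrightarrow\quad
\Pr(\widehat\Gamma_{ij}\le\Gamma_{ij}-2t-2t^2\mid\cH)\le e^{-N_Ct^2}.
\end{align*}
\end{lemma}

\begin{proof}
Negating the $j$th coordinate exchanges the two claims, so let
$\rho=\Gamma_{ij}\le0$. Put $\lambda=t/\sqrt{1+t^2}$ and
$u=-\lambda\rho\in[0,t]$. For one reference vector,
$Y_j\mid Y_i\sim N(\rho Y_i,1-\rho^2)$, and $\E e^{sY_i^2/2}=(1-s)^{-1/2}$ for
$s<1$. Therefore
\begin{equation}\label{eq:mgf}
\E e^{\lambda Y_iY_j}
=\E e^{\{2\lambda\rho+\lambda^2(1-\rho^2)\}Y_i^2/2}
=\frac1{\sqrt{(1+u)^2-\lambda^2}}
\le\frac{\sqrt{1+t^2}}{1+u}
\le e^{t^2+\lambda\rho}.
\end{equation}
The first inequality replaces $\lambda^2$ by $(1+u)^2\lambda^2$. The second
uses $1+t^2\le e^{t^2}$ and $\log(1+u)\ge u-u^2/2\ge u-t^2/2$. Markov's
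inequality for $\exp(\lambda N_C\widehat\Gamma_{ij})$ bounds the probability by
$\exp[N_C\{t^2-2\lambda t(1+t)\}]$, and $\lambda(1+t)\ge t$.
\end{proof}

We can now prove Theorem~4.12 of \citet{oh}. The closing case distinction is
the one used in that paper.

\begin{theorem}[Gaussian sign certification]\label{thm:main}
Under Assumptions~\ref{ass:ref} and~\ref{ass:pairs}, the following hold almost
surely.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $d\ge1$ and $s_J(\Gamma)\le0$, then $\Pr(C=1\mid\cH)\le\beta$.
\item If $d\ge1$ and $s_J(\Gamma)\ge\Delta$, then $\Pr(C=0\mid\cH)\le\beta$.
\item If Assumptions~\ref{ass:weights} and~\ref{ass:test} also hold, then
$\E\{\FDP(R)\mid\cH\}\le q$ for every $d\ge0$ and either fallback. Hence
$\FDR(R)\le q$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix a checked pair with $\Gamma_{ij}\le0$. The event $C=1$ forces
$\widehat\Gamma_{ij}\ge\Gamma_{ij}+\tau$, which has probability at most $\beta$
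by Lemma~\ref{lem:tail} with $t^2=\log(1/\beta)/N_C$. For (ii), all checked
correlations are positive, and $C=0$ forces
$\widehat\Gamma_{ij}\le\Gamma_{ij}-(\Delta-\tau)$ for one of the $d$ pairs.
Each such event has probability at most $\beta/d$, by the same lemma with
$t^2=\log(d/\beta)/N_C$.

For (iii), let $\pi=\Pr(C=1)$. Since $C$ is independent of $Z$, the first bound
of Lemma~\ref{lem:branches}, applied to $R^0$, gives
\[
\E\FDP(R)\le\pi\,\E\FDP(R^w)+(1-\pi)q^\circ .
\]
If $\Gamma$ has no negative entry, the second bound gives $\E\FDP(R^w)\le q$,
and the right side is at most $q$. Otherwise $J$ contains a negative pair, so
$\pi\le\beta$ by (i). As $\FDP\le1$, the right side is then at most
$\beta+(1-\beta)q^\circ=q$.
\end{proof}

\subsection{Sample complexity}

This subsection treats the accompanying minimax results and is not needed for
Theorem~\ref{thm:main}. Take $\cH$ to be trivial, and fix $m\ge2$, a set $J$ of
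$d\ge1$ pairs, and a margin $\gamma\in(0,1]$. A measurable rule
$\phi:(\mathbb R^m)^{N_C}\to\{0,1\}$ has risk
\[
r(\phi)=\max\Bigl\{\sup_{s_J(\Gamma)<0}\Pr\nolimits_\Gamma(\phi=1),\
\sup_{s_J(\Gamma)\ge\gamma}\Pr\nolimits_\Gamma(\phi=0)\Bigr\},
\]
where $\Gamma$ ranges over correlation matrices obeying
Assumption~\ref{ass:pairs}. For $\beta\in(0,1)$, let $N_J^\star$ be the least
$N_C$ with $\inf_\phi r(\phi)\le\beta$. The quantity $N^\star(d,\gamma,\beta)$
of \citet{oh} is the supremum of $N_J^\star$ over all $m$ and all $J$ of size
$d$.

Our lower bound retains the common-factor construction of
\citet[Theorem~4.18]{oh}; see also \citet[Lemma~1.1]{abl}. It is a form of the
second-moment method \citep[Chapter~2]{tsybakov}. The two moments could be read
from the Gaussian determinant formula in \citet[Section~5.2]{cw}, but we
compute them directly.

\begin{theorem}[Certification sample size for every pair set]\label{thm:size}
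The certificate $C$ has risk at most $\beta$ whenever
$N_C\ge4\log(d/\beta)/(\sqrt{1+\gamma}-1)^2$. In particular,
\[
N_J^\star\le\bigl\lceil4(1+\sqrt2)^2\gamma^{-2}\log(d/\beta)\bigr\rceil .
\]
Conversely, if $\gamma<1/2$ and $\beta<1/2$, then
\begin{equation}\label{eq:lower}
N_J^\star\ge\frac{1-2\gamma}{\gamma^2}
\log\Bigl\{1+\frac{d(1-2\beta)^2}{\beta}\Bigr\}.
\end{equation}
For $\gamma\le1/6$ and $\beta\le1/4$, this is at least
$\frac29\gamma^{-2}\{\log(d+1)+\log(1/\beta)\}$.
\end{theorem}

\begin{proof}
The upper bound follows as in \citet[Corollary~4.15]{oh}. With
$t=\{\log(d/\beta)/N_C\}^{1/2}$, the condition on $N_C$ gives
$\Delta\le(1+2t)^2-1\le\gamma$. Now use Theorem~\ref{thm:main}(i) and (ii),
which do not involve $q$, and $\sqrt{1+\gamma}-1\ge\gamma/(1+\sqrt2)$.

The right side of \eqref{eq:lower} is continuous in $\beta$, so it suffices to
bound $N_C$ when some rule has $r(\phi)\le\beta$. Fix
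$\rho\in(\gamma/(1-\gamma),1)$. Under $Q_0$, let
$\xi,\varepsilon_1,\ldots,\varepsilon_m$ be independent standard Gaussian
vectors in $\mathbb R^{N_C}$. For $e=(i,j)\in J$, let $Q_e$ be the Gaussian law
that differs only in having
$\operatorname{Cov}(\varepsilon_i,\varepsilon_j)=-\rho I_{N_C}$. Apply $\phi$
to the sample
\[
Y_k^{(\ell)}=\sqrt\gamma\,\xi^{(\ell)}+\sqrt{1-\gamma}\,\varepsilon_k^{(\ell)}.
\]
Under $Q_0$, all its off-diagonal correlations equal $\gamma$. Under $Q_e$, the
correlation of the pair $e$ changes to $\gamma-(1-\gamma)\rho<0$. The event
$A=\{\phi=0\}$ therefore has $Q_0(A)\le\beta$ and $Q_e(A)\ge1-\beta$.

Write $\E_0$ for expectation under $Q_0$. The ratio $L_e=dQ_e/dQ_0$ depends
only on $(\varepsilon_i,\varepsilon_j)$. Averaging it under $Q_0$ over either
vector gives one, because the marginal law of the other is unchanged. For
$f\ne e$, some index of $e$ is absent from $f$. Averaging over that vector
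first gives $\E_0L_eL_f=\E_0L_f=1$. Next, the $2N_C$ variables
$(\varepsilon_i^{(\ell)}\pm\varepsilon_j^{(\ell)})/\sqrt2$ are independent
under both laws, with variances $1$ under $Q_0$ and $1\mp\rho$ under $Q_e$. The
$N(0,v)$ density $\varphi_v$ satisfies
$\int\varphi_v^2/\varphi_1=\{v(2-v)\}^{-1/2}$ for $0<v<2$, so
$\E_0L_e^2=(1-\rho^2)^{-N_C}$.

Thus the $d$ functions $L_e-1$ are orthogonal in $L^2(Q_0)$ and have equal
norms. Bessel's inequality for $\mathbf1_A$ gives
\begin{equation}\label{eq:bessel}
\sum_{e\in J}\{Q_e(A)-Q_0(A)\}^2\le\{(1-\rho^2)^{-N_C}-1\}\,Q_0(A).
\end{equation}
The left side is at least $d(1-2\beta)^2$. Letting
$\rho\downarrow\gamma/(1-\gamma)$, we obtain
\[
1+\frac{d(1-2\beta)^2}{\beta}
\le\Bigl(1+\frac{\gamma^2}{1-2\gamma}\Bigr)^{N_C}
\le\exp\Bigl(\frac{N_C\gamma^2}{1-2\gamma}\Bigr),
\]
which is \eqref{eq:lower}. In the last range of parameters, $1-2\gamma\ge2/3$
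and the argument of the logarithm is at least $B=1+d/(4\beta)$. Since
$B\ge d+1$ and $B^2\ge1/\beta$, we have
$3\log B\ge\log(d+1)+\log(1/\beta)$.
\end{proof}

Theorem~\ref{thm:size} contains Theorems~4.16 and~4.18 of \citet{oh}, whose
proofs give the constants $1/12$ and $7/384$ in place of $2/9$.

\begin{remark}[Independence boundary]
Inequality \eqref{eq:bessel} holds for every event $A$ and every
$\rho\in(0,1)$. Take $\gamma=0$ in the construction and let $\rho\downarrow0$.
It follows that a rule accepting with probability at most $\beta$ whenever
$s_J(\Gamma)<0$ also does so at $\Gamma=I_m$. This recovers Corollary~4.19 of
\citet{oh}.
\end{remark}

\section{Discussion}

The procedure, the threshold $\tau$ and the margin $\Delta$ are exactly those
of \citet{oh}. No step of the proof of Theorem~\ref{thm:main} inverts $\Gamma$,
so singular matrices require no limiting argument. Zero weights and negative
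null means are covered as well.

Much of the saving comes from two intermediate results of that paper that are
more general than the theorem requires. Proposition~4.4 there treats all PRDS
vectors, whereas Gaussian regression reduces the present model to a monotone
function of one variable. Proposition~4.9 also bounds the probability that a
cross-moment overshoots its mean, away from zero, whereas such a deviation only
helps the certificate. We neither use nor reprove these more general
statements.

For $\gamma\le1/6$ and $\beta\le1/4$, Theorem~\ref{thm:size} shows that every
set of $d$ pairs requires a reference sample of order
$\gamma^{-2}\log(d/\beta)$. The arrangement of the pairs can therefore affect
only the constant, whose optimal value we have not determined.

\end{document}
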